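\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\huge Bayes Optimality of Orthogonal AMP in Multi-Scale Relay Networks with Identical, Independent or Partially Correlated Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
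\maketitle

\begin{abstract}
Orthogonal approximate message passing (OAMP) has been extended to systems in which several vectors share one orthogonal transform or use independent ones. That work does not determine what such systems can deliver or whether the resulting augmented OAMP (A-OAMP) is optimal, and it leaves partially correlated transforms open. We settle these questions for acyclic memoryless networks whose nodes scale, transform and fold uncoded symbols over a wide range of scales. The transforms are sign-masked copies of one fast transform, and the masks may be correlated in any way across nodes.

The answer is given by a submodular function on the rational subspaces of $\R^J$, where $J$ is the number of nodes. A-OAMP recovers every integer combination of the nodes' data that lies in the smallest minimizer of this function. When the minimizer is unique, no receiver recovers any other combination, and A-OAMP attains the minimum mean-square error. These statements hold as the block length and then the range of scales grow.

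With independent transforms, A-OAMP attains the noisy network coding bound for symbol-wise quantizers, with arbitrarily correlated sources. With identical transforms, the same algorithm performs compute-and-forward without being told which combinations to decode. We also give a network in which partially correlated transforms succeed while both extremes fail under every receiver.
\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}\label{Sec:problem}
Consider $J$ transmitting nodes and a receiver. In one use of the network, node $j$ holds an integer $D_j$ with $|D_j|\le q$ and sends a letter $X_j$, and the receiver observes $Y^0$:
\begin{equation}\label{Eqn:network}
D_j=\mathsf d_j(X_1,\dots,X_{j-1},\zeta),\qquad Y^0=\mathsf y(X_1,\dots,X_J,\zeta).
\end{equation}
The state $\zeta$ collects sources, fading and noise, and is independent and identically distributed (IID) over uses. Thus $D_j$ may be a source symbol, a clipped and quantized received signal, or a label for both. The output $Y^0$ may be continuous. This model covers acyclic memoryless networks with broadcast, interference and correlated sources. Several receivers can be treated one at a time.

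A block of $N$ uses is arranged in $N\times J$ matrices, with one row per use and one column per node. The nodes act in the order $1,\dots,J$. Each scales its column, transforms it and folds the result:
\begin{equation}\label{Eqn:encoder}
\begin{gathered}
W_{nj}=\sigma_{nj}D_{nj},\qquad S_{nj}=e^{-\theta_n}W_{nj},\qquad \bm\Xi=\bm V\bm S,\\
P_{nj}=\omega_n\Xi_{nj}+U_{nj}\bmod 1,\qquad X_{nj}=\eta_j(\sigma'_{nj}P_{nj}).
\end{gathered}
\end{equation}
Here $\eta_j$ is a step function on the circle $\Tor=\R/\Z$ with at most $q$ arcs. The arc lengths set the input distribution of node $j$. The following random variables are mutually independent, independent of the states, and known to all parties.
\begin{itemize}
\item The scales $\theta_n$ are IID uniform on $[0,L]$, where $L$ is a design parameter. We set $\omega_n=L^{-2}e^{\theta_n}$.
\item The dithers $U_{nj}$ are IID uniform on $\Tor$.
\item $\bm V=\diag(\bm\epsilon')\bm H\diag(\bm\epsilon)$, where $\bm\epsilon,\bm\epsilon'$ have IID uniform signs. The matrix $\bm H$ is deterministic, symmetric and orthogonal, with entries $O(N^{-1/2})$. The Hartley and Walsh--Hadamard matrices are examples.
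\item The masks $(\sigma_n,\sigma'_n)\in\{\pm1\}^{J}\times\{\pm1\}^J$ are IID over $n$, with an \emph{arbitrary} joint law across nodes.
\end{itemize}

In effect, node $j$ applies the transform $\bm V_j=\diag(\bm\sigma'_j)\bm V\diag(\bm\sigma_j)$, where $\bm\sigma_j,\bm\sigma_j'$ are its columns of masks.

\underline{Identical transforms:} If all masks equal $1$, then $\bm V_1=\dots=\bm V_J$. This is a multiple measurement vector (MMV) problem.

\underline{Independent transforms:} If the masks are uniform on $\{\pm1\}^{2J}$, the $\bm V_j$ are independent. This is a multiple transform (MT) problem.

Other mask laws interpolate between these cases. Our task is to determine, for every mask law, what the receiver can learn about the data and whether message passing learns all of it.

\subsection{Orthogonal AMP (OAMP)}
OAMP \cite{Ma} and vector AMP \cite{Rangan} alternate between local estimators whose input and output errors are made orthogonal. Their errors obey a state evolution (SE) for Haar matrices \cite{Rangan,Takeuchi} and for randomly signed flat matrices \cite{DSL}. For a single Haar transform, Bayes optimality is predicted by the replica method when SE has a unique fixed point. It is proved in \cite{Li} under a high-temperature condition. Achievable rates with a matched error-correcting code are studied in \cite{LiuCap}, and multiuser systems in \cite{Cakmak}.

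Cheng, Liu, Liang, Manton and Ping \cite{Cheng} introduced A-OAMP for MMV and MT problems and applied it to a clipping relay with correlated source streams. They observed that the non-linearity can improve performance, as had been seen for single links \cite{Liang,Zhidkov}. They did not study optimality or achievable rates, and they posed partially correlated transforms as an open problem.

\subsection{Coding for Networks}
Independent random codebooks lead to quantize-map-and-forward \cite{ADT} and noisy network coding \cite{NNC}. A shared linear codebook lets a receiver decode sums without decoding their terms \cite{KM,NG}; joint decoding of several sums is analyzed in \cite{LimCF}. Codes with an intermediate amount of algebraic structure can beat both designs \cite{Heidari}. These results do not address decoding cost.

Efficient network codes have been built by concatenation \cite{Dikaliotis} and by assembling point-to-point codes \cite{Ghaddar}. Under message passing, spatial coupling attains the optimal threshold on single links \cite{KRU,Barbier}, and there is numerical evidence of the same behavior on multiple-access channels \cite{YedlaMAC}. We know of no message passing receiver that has been proved optimal on general relay networks, with either independent or shared codebooks.

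\subsection{Contributions of This Paper}
In Sec.~\ref{Sec:prelim} we attach a single-letter quantity $g(\cE)$ to each rational subspace $\cE\subseteq\R^J$. It is the entropy of the data combinations in $\cE$ minus the information carried by the matching phase combinations. The function $g$ has a smallest minimizer $\cE^*$. We prove the following.
\begin{itemize}
\item A-OAMP recovers the combination $a^\T W_n$ for every integer vector $a\in\cE^*$ (Theorem~\ref{Theo:ach}). A margin $\Delta$ requires $L=O(1/\Delta)$ and $L^3$ iterations, each with $2J$ fast transforms. The symbol error rate is $O(L^{-1}\log L)$. The encoders need no knowledge of the network or the sources.
\item The conditional entropy of the data is $g(\R^J)-g(\cE^*)$ per use. If the minimizer is unique, A-OAMP attains the minimum mean-square error (MMSE), and no combination outside $\cE^*$ can be recovered (Theorem~\ref{Theo:opt}).
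\item Independent transforms give noisy network coding, identical transforms give compute-and-forward, and partial correlation can strictly beat both (Sec.~\ref{Sec:app}).
\end{itemize}

The main step is Proposition~\ref{Prop:stop}. The SE is a recursion on $J\times J$ matrices whose eigenvalues spread over many orders of magnitude. We show that, once the recursion slows down, the resolved directions form a rational subspace. A conservation law then bounds the value of $g$ on this subspace.

Several ingredients are borrowed. Exponential amplitudes appear in sparse superposition codes \cite{Joseph}, periodic quantizers of random projections in \cite{Boufounos}, and the dither argument in \cite{Erez}. The scale $\theta$ plays the role of position in spatial coupling, and our conservation law is related to the shift argument of \cite{YedlaPot}. The proof of optimality adapts the Maxwell construction \cite{Measson}. The SE itself is deduced from \cite{DSL}.

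The results concern the encoders \eqref{Eqn:encoder}; they do not cover arbitrary non-linearities or arbitrary couplings of Haar matrices. We assume exact arithmetic and let $N\to\infty$ first, with no bound on the required block length. The constants and the cost of the local estimator do not depend on $N$, but they grow rapidly with $J$.

\subsection{Notation}
Bold symbols denote arrays with $N$ rows. A single row, such as $W_n$, is written as a column vector in $\R^J$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. Logarithms are natural. Differential entropy $h(\cdot)$ on a torus is relative to the uniform law, and arithmetic on phases is modulo $1$. We use Fano's inequality in the following form: a variable with at most $k$ values that can be guessed with error probability $p$ has conditional entropy at most $(2+\log k)\sqrt p$.

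\section{Preliminaries}\label{Sec:prelim}
\subsection{The Row Model}
From now on the masks are included in the observation: $Y_n=(Y^0_n,\sigma_n,\sigma'_n)$.

\begin{lemma}\label{Lem:iid}
The triples $(W_n,P_n,Y_n)$ are IID and independent of $(\bm\theta,\bm V)$. Their law does not depend on $N$ or $L$, and $P_n$ is uniform on $\Tor^J$ and independent of the masks and states.
\end{lemma}
\begin{IEEEproof}
Condition on the scales, states, masks and $\bm V$. Column $j$ of $\bm\Xi$ is then determined by the first $j-1$ columns of $\bm U$. Hence column $j$ of $\bm P$ is uniform given the earlier columns. So $\bm P$ is uniform and independent of the conditioning. Finally, $(W_n,Y_n)$ is a fixed function of $(P_n,\sigma_n,\sigma_n',\zeta_n)$.
\end{IEEEproof}

We write $(W,P,Y)$ for a generic row. Most of the analysis uses only the following properties.

\begin{definition}[Regular Row Model]
A triple $(W,P,Y)$, with $W\in\Z^J$ and $P$ uniform on $\Tor^J$, is regular with constant $C_0$ if $J$, $|W|$ and $I(P;W,Y)$ are at most $C_0$, and
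\begin{equation}\label{Eqn:regular}
I(u;W,Y,P-u)\le C_0\,(\E|u|^2)^{1/4}
\end{equation}
for every random vector $u\in\R^J$ independent of the triple.
\end{definition}

A subspace $\cE\subseteq\R^J$ is rational if it is spanned by integer vectors. Let $A_\cE$ be a matrix whose rows form a basis of the lattice $\cE\cap\Z^J$, and put
\[
W_\cE=A_\cE W,\qquad P_\cE=A_\cE P\bmod 1 .
\]
Such a basis extends to a basis of $\Z^J$, so $A_\cE$ has an integer right inverse $A_\cE^+$. It follows that $P_\cE$ is uniform, and that it determines $P$ up to an element of the subtorus $\cE^\perp/(\cE^\perp\cap\Z^J)$.

\begin{lemma}\label{Lem:regular}
For each rational $\cE\ne\{0\}$, the triple $(W_\cE,P_\cE,Y)$ is regular, with a constant depending only on $J$, $q$ and $A_\cE$.
\end{lemma}
\begin{IEEEproof}
First take $A_\cE=I$. Given the masks, $(W,Y)$ depends on $P$ only through $X=(X_j)$. Hence $I(P;W,Y)\le J\log q$. Since $P-u$ is independent of $u$, the left side of \eqref{Eqn:regular} is at most $H(X\,|\,P-u,\sigma')$. The guess $\eta_j(\sigma_j'(P_j-u_j))$ differs from $X_j$ with probability at most $q\,\E|u_j|$, and Fano's inequality gives \eqref{Eqn:regular}. The general case follows by data processing, because $P_\cE-u=A_\cE(P-A_\cE^+u)$.
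\end{IEEEproof}

\subsection{The Cut Function}
\begin{definition}[Cut Function and Margin]
For a rational subspace $\cE$ and a vector $a\in\Z^J\setminus\{0\}$, let
\begin{equation}\label{Eqn:g}
g(\cE)=H(W_\cE|Y)-I(P_\cE;W_\cE,Y),\qquad
\Delta(a)=\inf_{\cE\not\ni a}g(\cE)-\inf_\cE g(\cE).
\end{equation}
\end{definition}

The value $g(\cE)$ does not depend on the chosen basis, and $g(\{0\})=0$.

\begin{lemma}\label{Lem:g}
The cut function of the network has the following properties.
\begin{itemize}
\item[(i)] $g(\cE_1\cap\cE_2)+g(\cE_1+\cE_2)\le g(\cE_1)+g(\cE_2)$.
\item[(ii)] The infimum of $g$ is attained in a finite family $\mathbb F$ of subspaces that depends only on $J$ and $q$.
\item[(iii)] There are a smallest minimizer $\cE^*$ and a largest minimizer. Moreover, $\Delta(a)>0$ if and only if $a\in\cE^*$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) We have $g(\cE)=h(W_\cE,P_\cE|Y)$, the entropy relative to counting measure times the uniform law. Let $A_0=A_{\cE_1\cap\cE_2}$, and complete it by rows $A_i$ to a basis of $\cE_i\cap\Z^J$ for $i=1,2$. The stacked matrix $A=[A_0;A_1;A_2]$ has independent integer rows, so $AP$ is uniform. With $Z_i=(A_iW,A_iP)$, the inequality $I(Z_1;Z_2|Z_0,Y)\ge0$ reads
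\[
g(\cE_1)+g(\cE_2)-g(\cE_1\cap\cE_2)\ge H(AW|Y)-I(AP;AW,Y).
\]
The right side is at least $g(\cE_1+\cE_2)$, since $AW$ is equivalent to $W_{\cE_1+\cE_2}$ and $AP$ is a function of $P_{\cE_1+\cE_2}$.

(ii) Let $\cD=\{-2q,\dots,2q\}^J$, and let $\mathbb F$ consist of the orthogonal complements of subsets of $\cD$. Given $\cE$, put $\bar\cE=(\cD\cap\cE^\perp)^\perp\supseteq\cE$. Differences of values of $W$ lie in $\cD$, so $W_{\bar\cE}$ and $W_\cE$ determine each other. Also $P_\cE$ is a function of $P_{\bar\cE}$. Hence $g(\bar\cE)\le g(\cE)$.

(iii) By (i), minimizers are closed under sums and intersections. If $a\notin\cE^*$, then $\Delta(a)=0$. Conversely, let $\Delta(a)=0$. Choose $\cE_i\not\ni a$ with $g(\cE_i)\to\min g$, all of the same dimension, with this dimension as small as possible. If infinitely many were distinct, (i) would show that intersections of distinct terms give such a sequence of lower dimension. So one subspace occurs infinitely often. It is a minimizer that misses $a$.
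\end{IEEEproof}

\section{A-OAMP for Multi-Scale Networks}\label{Sec:alg}
In statements about a regular row model, $C$ denotes a constant that depends only on $C_0$ and may change from line to line. We always assume that $L$ exceeds such a constant.

\subsection{Local Estimator and Area Identity}
Fix $J\times J$ matrices $Q\succeq0$ and $\Sigma\succ0$. Let $\theta$ be uniform on $[0,L]$, $z\sim\cN(0,Q)$ and $d\sim\cN(0,\Sigma)$, independent of each other and of $(W,P,Y)$. With $\omega=L^{-2}e^\theta$, define
\begin{equation}\label{Eqn:obs}
s=e^{-\theta}W,\qquad r=Qs+z,\qquad \tilde P=P-\omega d,\qquad O=(\theta,Y,r,\tilde P).
\end{equation}
The local estimator and its second moments are
\begin{equation}\label{Eqn:local}
\begin{gathered}
\hat W=\E\{W|O\},\qquad \hat s=e^{-\theta}\hat W,\qquad \psi=\Sigma^{-1}\E\{d|O\},\\
\varepsilon=s-\hat s,\qquad M=\E\{\varepsilon\varepsilon^\T\},\qquad F=\E\{\psi\psi^\T\}.
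\end{gathered}
\end{equation}
A subscript $\theta$ means that $\theta$ is held fixed. Put
\[
m(\theta)=\E_\theta\{\varepsilon^\T Q\varepsilon\},\qquad f(\theta)=\E_\theta\{\psi^\T\Sigma\psi\},\qquad
\Psi(\theta)=I_\theta(W;r|Y,\tilde P)-I_\theta(\tilde P;Y).
\]
By Jensen's inequality, $f(\theta)\le J$.

\begin{lemma}\label{Lem:area}
For a regular row model:
\begin{itemize}
\item[(i)] $\Psi'(\theta)=f(\theta)-m(\theta)$;
\item[(ii)] $\tr(MQ)\le C/L$ and $\tr(F\Sigma)\le C/L$;
\item[(iii)] $\E_\theta\{(a^\T(W-\hat W))^2\}\le 3Le^{2\theta}a^\T Ma$ for all $a\in\R^J$ and $\theta\le L-1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) The observation $r$ is equivalent to $R=\alpha Q^{1/2}W+G$, where $\alpha=e^{-\theta}$ and $G\sim\cN(0,I)$. Then $\Psi=h(R,\tilde P|Y)-h(G)$. Regard $\alpha$ and $\omega$ as free parameters. The I-MMSE relation \cite{Guo}, conditional on $(Y,\tilde P)$, gives $\alpha\,\partial_\alpha\Psi=m$.

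Given $(R,Y)$, the density of $\tilde P$ is positive and solves the heat equation on $\Tor^J$ with covariance $\omega^2\Sigma$. Its score is $\psi/\omega$. De Bruijn's identity therefore gives $\omega\,\partial_\omega\Psi=f$. Both partial derivatives are continuous, and the chain rule proves (i).

(ii) Removing $(Y,\tilde P)$ from $O$ can only increase $m$, and turns it into $-\frac{\mathrm d}{\mathrm d\theta}I_\theta(W;r)$. Hence $L\tr(MQ)=\int_0^Lm\le H(W)$. Replacing $r$ by $W$ can only increase $f$, and turns it into $-\frac{\mathrm d}{\mathrm d\theta}I_\theta(\tilde P;W,Y)$. Hence $L\tr(F\Sigma)\le I(P;W,Y)$.

(iii) The observation at a larger $\theta$ is a degraded version of that at a smaller one, so the left side is non-decreasing in $\theta$. Its average against $e^{-2\theta}$ is $a^\T Ma$. Now use $\int_\theta^{\theta+1}e^{-2x}\,\mathrm dx\ge e^{-2\theta}/3$.
\end{IEEEproof}

\subsection{Gram--Schmidt Orthogonalization}
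By Lemma~\ref{Lem:area}(ii), $I-MQ$ and $I-F\Sigma$ are invertible. Following the orthogonalization in \cite{Ma,Cheng}, define the output errors
\begin{equation}\label{Eqn:errors}
\phi=(I-MQ)^{-1}(\varepsilon+Mz),\qquad \gamma=(I-F\Sigma)^{-1}(\psi-Fd).
\end{equation}
Note that $s-\phi=(I-MQ)^{-1}(\hat s-Mr)$ is a function of $O$. The definition of conditional expectation gives $\E\{\varepsilon z^\T\}=-MQ$ and $\E\{\psi d^\T\}=F\Sigma$. Therefore
\begin{equation}\label{Eqn:orth}
\E\{\phi z^\T\}=0,\qquad \E\{\gamma d^\T\}=0,
\end{equation}
\begin{equation}\label{Eqn:bars}
\bar\Sigma\equiv\E\{\phi\phi^\T\}=(I-MQ)^{-1}M,\qquad \bar Q\equiv\E\{\gamma\gamma^\T\}=(I-F\Sigma)^{-1}F.
\end{equation}
Lemma~\ref{Lem:area}(ii) also yields
\begin{equation}\label{Eqn:barbounds}
M\preceq\bar\Sigma\preceq2M,\qquad \bar Q\preceq (C/L)\,\Sigma^{-1}.
\end{equation}

\subsection{Iterative Process and State Evolution}
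The SE with variance floor $\nu>0$ is the deterministic recursion
\begin{equation}\label{Eqn:SE}
Q_0=0,\qquad \Sigma_0=\E\{ss^\T\}+\nu I,\qquad Q_{t+1}=\bar Q_t,\qquad \Sigma_{t+1}=\bar\Sigma_t+\nu I .
\end{equation}
Here a subscript $t$ indicates evaluation at $(Q_t,\Sigma_t)$. The receiver uses $\nu=e^{-2L}$. It realizes the floor with a private $N\times J$ matrix $\bm\tau$ of IID uniform signs.

\noindent\textbf{A-OAMP:} Start from $\bm S^{\mathrm{in},0}=\bm 0$ and $\bm\Xi^{\mathrm{in},0}=e^{-L}\bm V\bm\tau$. In iteration $t$, evaluate the functions $\hat W,\hat s,\psi$ of \eqref{Eqn:local}, with parameters $(Q_t,\Sigma_t)$, at
\[
O_n^t=\big(\theta_n,\;Y_n,\;S_n^{\mathrm{in},t},\;\omega_n\Xi_n^{\mathrm{in},t}+U_n\big).
\]
Call the results $\hat W_n^t,\hat s_n^t,\psi_n^t$, and update
\begin{equation}\label{Eqn:alg}
\begin{aligned}
S_n^{\mathrm{out},t}&=(I-M_tQ_t)^{-1}(\hat s_n^t-M_tS_n^{\mathrm{in},t})+e^{-L}\tau_n, &\qquad \bm\Xi^{\mathrm{in},t+1}&=\bm V\bm S^{\mathrm{out},t},\\
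\Xi_n^{\mathrm{out},t}&=(I-F_t\Sigma_t)^{-1}(\psi_n^t+F_t\Xi_n^{\mathrm{in},t}), & \bm S^{\mathrm{in},t+1}&=\bm V^\T\bm\Xi^{\mathrm{out},t}.
\end{aligned}
\end{equation}

Absorbing the masks into the rows has turned every mask law into an MMV problem. For independent transforms, sign symmetry makes all the $J\times J$ matrices diagonal, and \eqref{Eqn:alg} reduces to port-wise orthogonalization as in \cite{Cheng}.

Define the input errors $z_n^t=S_n^{\mathrm{in},t}-Q_tS_n$ and $d_n^t=\Xi_n-\Xi_n^{\mathrm{in},t}$. The last entry of $O_n^t$ equals $P_n-\omega_nd_n^t$, as in \eqref{Eqn:obs}.

\begin{lemma}[State Evolution]\label{Lem:SE}
Fix $L$ and $t$. For every bounded Lipschitz function $\chi$, as $N\to\infty$,
\[
\frac1N\sum_{n=1}^N\chi(\theta_n,W_n,\hat W_n^t,d_n^t)\to\E\{\chi(\theta,W,\hat W,d)\}
\]
in probability. The right side is evaluated at $(Q_t,\Sigma_t)$.
\end{lemma}
\begin{IEEEproof}
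See the Appendix.
\end{IEEEproof}

\subsection{Comparison with a Subsystem}
The next lemma shows that A-OAMP does at least as well as a receiver that tracks only a chosen set of combinations. This is why the combinations need not be specified in advance.

\begin{lemma}\label{Lem:compare}
Let $A=A_\cE$, and use primes for quantities of the row model $(AW,AP,Y)$. If $Q\succeq A^\T Q'A$ and $A\Sigma A^\T\preceq\Sigma'$, then $\bar Q\succeq A^\T\bar Q'A$ and $A\bar\Sigma A^\T\preceq\bar\Sigma'$.
\end{lemma}
\begin{IEEEproof}
The first hypothesis gives $Q'^{1/2}A=KQ^{1/2}$ with $\|K\|\le1$. Put $B=Q'^{1/2}K(Q^{1/2})^\dagger$, where $\dagger$ is the pseudo-inverse. Then $BQ=Q'A$ and $BQB^\T\preceq Q'$. With suitable independent Gaussian vectors $u_1,u_2$, we may therefore take
\[
z'=Bz+u_1,\qquad d'=Ad+u_2 .
\]
Now $r'=Br+u_1$ and $\tilde P'=A\tilde P-\omega u_2$, so $O'$ is a function of $O^+=(O,u_1,u_2)$. Conditioning on $O^+$ instead of $O$ does not change $\hat s$ or $\psi$. The errors $\phi',\gamma'$ depend on the Gaussian vectors only through $(z',d')$. Gaussian regression and \eqref{Eqn:orth} thus give $\E\{\phi'z^\T\}=0$ and $\E\{\gamma'd^\T\}=0$.

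The difference $\phi'-A\phi=A(s-\phi)-(As-\phi')$ is a function of $O^+$, so it is orthogonal to $\varepsilon$. It is also orthogonal to $z$, and hence to $\phi$. Therefore $\bar\Sigma'\succeq A\bar\Sigma A^\T$.

Next write $\gamma'=k-\bar Q'Ad$, where $k$ is a function of $O^+$. Then $\E\{k\psi^\T\}=\E\{kd^\T\}\Sigma^{-1}=\bar Q'A$. It follows that $\E\{\gamma'\psi^\T\}=\bar Q'A(I-\Sigma F)$, and so $\E\{\gamma'\gamma^\T\}=\bar Q'A$. The second moment matrix of $\gamma-A^\T\gamma'$ is therefore $\bar Q-A^\T\bar Q'A$, which must be positive semidefinite.
\end{IEEEproof}

We have $Q_1\succeq Q_0$ and $\Sigma_1\preceq\Sigma_0$. Lemma~\ref{Lem:compare} with $A=I$ and \eqref{Eqn:barbounds} then give, for every regular row model and all $t$,
\begin{equation}\label{Eqn:mono}
M_t\preceq\Sigma_{t+1}\preceq\Sigma_t,\qquad Q_t\preceq Q_{t+1}\preceq(C/L)\,\Sigma_t^{-1}.
\end{equation}

\section{Decoding Threshold and Bayes Optimality}\label{Sec:main}
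\subsection{Where State Evolution Can Stop}
\begin{proposition}\label{Prop:stop}
Consider \eqref{Eqn:SE} for a regular row model, with $e^{-2L}\le\nu\le C_0e^{-2L}$. There is a rational subspace $\cE$ such that $g(\cE)\le g(\R^J)+C/L$ and
\[
a^\T\Sigma_ta\le|a|^2L^Ce^{-2L}\qquad\text{for all }a\in\cE\text{ and }t\ge L^3 .
\]
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: A slow iteration.} By \eqref{Eqn:mono}, the matrices $\Omega_t=Q_t+\Sigma_t^{-1}$ are non-decreasing and lie between $I/C$ and $2e^{2L}I$. The total growth of $\log\det\Omega_t$ is thus at most $CL$. At some $t\le L^3$ its increment is at most $CL^{-2}$, which implies $\Omega_{t+1}-\Omega_t\preceq CL^{-2}\Sigma_t^{-1}$. Fix this $t$ and drop the subscript. Both terms of $\Omega_t$ are non-decreasing, so
\begin{equation}\label{Eqn:slow}
0\preceq\bar Q-Q\preceq CL^{-2}\Sigma^{-1},\qquad 0\preceq\Sigma-\bar\Sigma-\nu I\preceq CL^{-2}\Sigma .
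\end{equation}
Together with \eqref{Eqn:barbounds}, this gives
\begin{equation}\label{Eqn:SigmaM}
M+\nu I\preceq\Sigma\preceq4(M+\nu I).
\end{equation}

\emph{Step 2: A rational gap.} Let $W'$ be drawn from the posterior of $W$ given $O$, conditionally independently of $W$. Let $\cD$ be the set of non-zero integer vectors of norm at most $2C_0$. Then
\[
M=\sum_{\delta\in\cD}\mu_\delta\,\delta\delta^\T,\qquad \mu_\delta=\tfrac12\E\big\{e^{-2\theta}\,1\{W-W'=\delta\}\big\}\ge0 .
\]
Consider the candidates $\theta_*=L-12i\log L$ for $i=1,\dots,|\cD|+1$, and write $\lambda=e^{-2\theta_*}$. The intervals $(\lambda L^{-12},\lambda L^{12})$ are disjoint, so one of them contains no $\mu_\delta$. Fix that candidate. Then $0\le\theta_*\le L-1$, $\lambda\le L^Ce^{-2L}$ and $\nu\le C\lambda L^{-12}$.

Let $\cB$ be the span of those $\delta$ with $\mu_\delta\ge\lambda L^{12}$, and set $\cE=\cB^\perp$. Let $\Pi$ and $\Pi'=I-\Pi$ be the orthogonal projections onto $\cB$ and $\cE$. There are finitely many possible $\cB$, so constants depending on $\cB$ can be absorbed into $C$. Splitting the sum gives $M+\nu I=M_\cB+M_0$, where
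\[
M_\cB=\Pi M_\cB\Pi\succeq\lambda L^{12}\Pi/C,\qquad 0\preceq M_0\preceq C\lambda L^{-12}I .
\]
In particular $\Pi M_0\Pi\preceq CM_\cB$. From \eqref{Eqn:SigmaM} we obtain
\begin{equation}\label{Eqn:gap}
\Sigma\succeq\lambda L^{12}\Pi/C,\qquad \|\Pi'\Sigma\Pi'\|\le C\lambda L^{-12},\qquad \Pi\Sigma\Pi\preceq C\Sigma,\qquad \Pi'\Sigma\Pi'\preceq C\Sigma .
\end{equation}
The last bound follows from $\Pi'\Sigma\Pi'\preceq2\Sigma+2\Pi\Sigma\Pi$. The first bound and $Q\preceq\Sigma^{-1}$ give
\begin{equation}\label{Eqn:QPi}
\|\Pi Q\Pi\|\le CL^{-12}/\lambda .
\end{equation}
The second bound in \eqref{Eqn:gap} and monotonicity prove the claim about $a^\T\Sigma_ta$. It remains to bound $g(\cE)$.

\emph{Step 3: Balance on $\cB$.} Define
\[
m_\cB(\theta)=\E_\theta\{\varepsilon^\T Q\Pi\varepsilon\},\qquad f_\cB(\theta)=\E_\theta\{\psi^\T\Pi\Sigma\psi\}.
\]
Their averages over $\theta$ are $\tr(\Pi MQ)$ and $\tr(\Pi\Sigma F)$. By \eqref{Eqn:bars},
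\[
MQ=I-(I+\bar\Sigma Q)^{-1},\qquad \Sigma F=I-(I+\Sigma\bar Q)^{-1}.
\]
Use the submultiplicative norm $\|X\|_\Sigma=\|\Sigma^{-1/2}X\Sigma^{1/2}\|$. By \eqref{Eqn:mono}, $\bar\Sigma Q$ and $\Sigma\bar Q$ have norm at most $C/L$. Hence, up to an error of norm $CL^{-2}$, the difference $\Sigma F-MQ$ equals
\[
\Sigma\bar Q-\bar\Sigma Q=\Sigma(\bar Q-Q)+(\Sigma-\bar\Sigma-\nu I)Q+\nu Q .
\]
The first two terms have norm at most $CL^{-2}$ by \eqref{Eqn:slow}. Also $\|\Pi\|_\Sigma\le C$ by \eqref{Eqn:gap}, and $0\le\nu\tr(\Pi Q)\le CL^{-24}$ by \eqref{Eqn:QPi}. Therefore
\begin{equation}\label{Eqn:balance}
\Big|\int_0^L(f_\cB-m_\cB)\,\mathrm d\theta\Big|=L\,\big|\tr\big(\Pi(\Sigma F-MQ)\big)\big|\le C/L .
\end{equation}
In Steps 4 and 5 we show that, for all $\theta\in[0,L]$,
\begin{equation}\label{Eqn:localize}
\big|m_\cB(\theta)-m(\theta)1\{\theta\le\theta_*\}\big|+\big|f_\cB(\theta)-f(\theta)1\{\theta\le\theta_*\}\big|\le CL^{-2}.
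\end{equation}

\emph{Step 4: The data side.} Put $s'=e^{-\theta}W'$, $x=Q^{1/2}(s-s')$ and $y=Q^{1/2}\Pi(s-s')$. Then
\[
2m=\E_\theta|x|^2,\qquad 2m_\cB=\E_\theta\{x^\T y\}.
\]
Both $r-Qs$ and $r-Qs'$ have law $\cN(0,Q)$, so $\E_\theta|x|^4\le C$. By \eqref{Eqn:QPi}, $|y|\le CL^{-6}e^{\theta_*-\theta}$. This gives $|m_\cB|\le CL^{-6}$ for $\theta>\theta_*$.

Now let $\theta\le\theta_*$, and let $p_\theta=\Pr_\theta(W-W'\notin\cB)$. On this event $|\Pi'(W-W')|\ge1/C$. Markov's inequality and Lemma~\ref{Lem:area}(iii) give
\begin{equation}\label{Eqn:ptheta}
p_\theta\le CLe^{2\theta}\tr(\Pi'M)\le CL^{-11}e^{2(\theta-\theta_*)}.
\end{equation}
Outside this event, $x=y$. By the Cauchy--Schwarz inequality,
\[
|m-m_\cB|\le C\sqrt{p_\theta}\,\big(1+L^{-6}e^{\theta_*-\theta}\big)\le CL^{-5}.
\]

\emph{Step 5: The phase side.} For any $0\preceq\Gamma\preceq\Sigma$, write $d=\Gamma^{1/2}G+d_0$ with $G\sim\cN(0,I)$ independent of the Gaussian vector $d_0$. Then $\E\{G|O\}=\Gamma^{1/2}\psi$. A law with mean $b$ has relative entropy at least $|b|^2/2$ from $\cN(0,I)$. Hence
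\begin{equation}\label{Eqn:transport}
\E_\theta\{\psi^\T\Gamma\psi\}\le2I_\theta(G;O).
\end{equation}

For $\theta\le\theta_*$, take $\Gamma=\Pi'\Sigma\Pi'/C$, as allowed by \eqref{Eqn:gap}. The vector $u=\omega\Gamma^{1/2}G$ satisfies $\E_\theta|u|^2\le CL^{-16}$. The observation $O$ is obtained from $(W,Y,P-u)$ using independent noise, so \eqref{Eqn:regular} gives $I_\theta(G;O)\le CL^{-4}$. Therefore
\[
|f-f_\cB|=|\E_\theta\{\psi^\T\Pi'\Sigma\psi\}|\le\big(\E_\theta\{\psi^\T\Pi'\Sigma\Pi'\psi\}\big)^{1/2}f^{1/2}\le CL^{-2}.
\]

For $\theta\ge\theta_*$, take $\Gamma=\Pi\Sigma\Pi/C\preceq\Sigma/2$. By \eqref{Eqn:gap} we can split $d_0=d_1+d_2$ into independent Gaussian vectors with $\omega d_1\sim\cN(0,\kappa\Pi)$ and $\kappa\ge L^8/C$. Let $\Tor_\cB=\cB/(\cB\cap\Z^J)$, and let $\Lambda\subset\cB$ be the dual lattice of $\cB\cap\Z^J$. Relative entropy is at most the $\chi^2$-divergence, so Parseval's identity gives
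\begin{equation}\label{Eqn:equi}
\mathrm{KL}\big(\omega d_1\bmod1\,\big\|\,\mathrm{Unif}(\Tor_\cB)\big)\le\sum_{b\in\Lambda\setminus\{0\}}e^{-4\pi^2\kappa|b|^2}\le CL^{-8}.
\end{equation}
The observation $O$ depends on $(G,d_1)$ only through $\omega(\Gamma^{1/2}G+d_1)\bmod1$, which lies in $\Tor_\cB$. Given $G$, this is a translate of $\omega d_1$ within $\Tor_\cB$. Hence $I_\theta(G;O)\le CL^{-8}$. By \eqref{Eqn:transport} and the Cauchy--Schwarz inequality, $|f_\cB|\le CL^{-4}$. This completes the proof of \eqref{Eqn:localize}.

\emph{Step 6: The end points.} Lemma~\ref{Lem:area}(i), \eqref{Eqn:balance} and \eqref{Eqn:localize} give the conservation law
\begin{equation}\label{Eqn:conserve}
|\Psi(\theta_*)-\Psi(0)|\le C/L .
\end{equation}

At $\theta=0$, the vector $u=\omega d$ satisfies $\E|u|^2\le CL^{-4}$. By the chain rule and \eqref{Eqn:regular},
\[
I(P;W,Y)=I(\tilde P,u;W,Y)\le I(\tilde P;W,Y)+C/L .
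\]
Since $I(W;r|Y,\tilde P)\le H(W|Y,\tilde P)$, we obtain
\[
\Psi(0)\le H(W|Y)-I(\tilde P;W,Y)\le g(\R^J)+C/L .
\]

At $\theta=\theta_*$, replacing $W$ by $W_\cE$ in the definition of $\Psi$ gives
\[
\Psi(\theta_*)\ge H(W_\cE|Y)-I(\tilde P;W_\cE,Y)-H(W_\cE|O).
\]
The guess $A_\cE W'$ differs from $W_\cE$ with probability $p_{\theta_*}$. So $H(W_\cE|O)\le C/L$ by \eqref{Eqn:ptheta} and Fano's inequality. Data processing gives
\[
I(\tilde P;W_\cE,Y)\le I(P_\cE;W_\cE,Y)+I(P-\omega d_1;P\,|\,P_\cE).
\]
Given $P_\cE$, both $P$ and $P-\omega d_1$ lie in a known coset of $\Tor_\cB$. The last term is therefore bounded by \eqref{Eqn:equi}. Hence $\Psi(\theta_*)\ge g(\cE)-C/L$, and \eqref{Eqn:conserve} finishes the proof.
\end{IEEEproof}

\subsection{What A-OAMP Recovers}
\begin{theorem}\label{Theo:ach}
There is a constant $C$, depending only on $J$ and $q$, such that the following holds for every network \eqref{Eqn:network} and every mask law. Let $a\in\Z^J\setminus\{0\}$, $L\ge C$, $\Delta(a)\ge C/L$ and $t\ge L^3$. With probability tending to one as $N\to\infty$, the integer nearest to $a^\T\hat W_n^t$ equals $a^\T W_n$ on all but a fraction
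\[
(C\log L+\log|a|)/L
\]
of the rows. The hypothesis holds for all large $L$ whenever $a\in\cE^*$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{Lem:g}(ii), choose a minimizer $\cE_0\in\mathbb F$. It contains $a$, since $\Delta(a)>0$. Put $A=A_{\cE_0}$. By Lemma~\ref{Lem:regular} and the finiteness of $\mathbb F$, the model $(AW,AP,Y)$ is regular with a constant depending only on $J$ and $q$. Its cut function is $\cE'\mapsto g(A^\T\cE')$, and its value on the whole space is $\min g$.

Run the SE of this model with floor $\|A\|^2e^{-2L}$. Induction with Lemma~\ref{Lem:compare} gives $Q_t\succeq A^\T Q'_tA$ and $A\Sigma_tA^\T\preceq\Sigma_t'$ for all $t$. Proposition~\ref{Prop:stop} provides a subspace $\cE'$ with $g(A^\T\cE')<\min g+\Delta(a)$, provided the constant in the theorem is large enough. By the definition of $\Delta$, we have $a=A^\T b$ with $b\in\cE'$. Also $|b|\le C|a|$. Thus, for $t\ge L^3$,
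\[
a^\T M_ta\le a^\T\Sigma_ta\le b^\T\Sigma'_tb\le|a|^2L^Ce^{-2L}.
\]
Lemma~\ref{Lem:area}(iii) now yields
\begin{equation}\label{Eqn:rate}
\begin{aligned}
\E\min\big\{1,\;4(a^\T(W-\hat W))^2+(\omega a^\T d)^2\big\}
&\le\frac1L\int_0^L\min\big\{1,|a|^2L^Ce^{-2(L-\theta)}\big\}\,\mathrm d\theta\\
&\le(C\log L+\log|a|)/L .
\end{aligned}
\end{equation}
For $\theta>L-1$ we used the trivial bound $1$. The function on the left is bounded and Lipschitz, and it dominates the indicator of a rounding error. Lemma~\ref{Lem:SE} proves the error bound after enlarging $C$. The last sentence of the theorem is Lemma~\ref{Lem:g}(iii).
\end{IEEEproof}

Since $C$ does not depend on the network, one encoder design serves all networks and all receivers that have a given margin.

\subsection{Optimality among All Receivers}
From here on, $t=\lceil L^3\rceil$, and $o(1)$ denotes a quantity $x$ with $\lim_{L\to\infty}\limsup_{N\to\infty}|x|=0$. A combination is \emph{recovered} if its symbol error rate is $o(1)$.

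Let $\cC=(\bm\theta,\bm V,\bm U)$. Let $n$ be a uniformly random row, and let $\pi_n$ be the exact posterior law of $W_n$ given $(n,\bm Y,\cC)$. Put $T=(Y,W_{\cE^*},P_{\cE^*})$, let $T_n$ be its value on row $n$, and let $\pi(\cdot|T)$ be the law of $W$ given $T$.

\begin{theorem}\label{Theo:opt}
For every network \eqref{Eqn:network} and every mask law,
\begin{equation}\label{Eqn:equiv}
\tfrac1NH(\bm W|\bm Y,\cC)=g(\R^J)-g(\cE^*)+o(1).
\end{equation}
If $\cE^*$ is the only minimizer of $g$, then the following also hold.
\begin{itemize}
\item[(i)] The expected total variation distance between $\pi_n$ and $\pi(\cdot|T_n)$ is $o(1)$.
\item[(ii)] The error $\E|W_n-\hat W_n^t|^2$ of A-OAMP and the MMSE over all receivers both equal $\E|W-\E\{W|T\}|^2+o(1)$.
\item[(iii)] For $a\in\Z^J\setminus\cE^*$, no receiver recovers $a^\T W_n$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Write $H_\cE=H(W|Y,W_\cE,P_\cE)$.

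\emph{Step 1: Lower bound in \eqref{Eqn:equiv}.} Condition on $(\bm\theta,\bm V)$ throughout this step. Let $\bm U_\cE,\bm P_\cE,\bm W_\cE$ be obtained by applying $A_\cE$ to each row. By \eqref{Eqn:encoder}, $\bm P_\cE-\bm U_\cE$ is a function of $\bm W_\cE$. Both $\bm U_\cE$ and $\bm P_\cE$ are uniform, so Lemma~\ref{Lem:iid} gives
\[
I(\bm U_\cE;\bm W_\cE,\bm Y)=I(\bm P_\cE;\bm W_\cE,\bm Y)=NI(P_\cE;W_\cE,Y).
\]
Subtracting $I(\bm U_\cE;\bm W_\cE|\bm Y)$ yields
\[
I(\bm U_\cE;\bm Y)=-Ng(\cE)+H(\bm W_\cE|\bm Y,\bm U_\cE).
\]
Apply this to $\cE^*$ and to $\R^J$, and use $I(\bm U;\bm Y)\ge I(\bm U_{\cE^*};\bm Y)$. We get $\frac1NH(\bm W|\bm Y,\cC)\ge g(\R^J)-g(\cE^*)$ for all $N$ and $L$.

\emph{Step 2: Upper bound on the entropy of a row.} Let $A=A_{\cE^*}$. Form $\hat T$ from $Y$, the rounding of $A\hat W$, and $A\tilde P$. Let $\hat T_n$ be the corresponding output of A-OAMP. Apply \eqref{Eqn:rate} to the rows of $A$ and use Lemma~\ref{Lem:SE}. This shows that $\hat T$ approaches $T$, and $\hat T_n$ approaches $T_n$, in probability.

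Fix $\xi>0$. Choose a conditional law $\pi_\xi(\cdot|T)$ that is bounded away from zero on $\{-q,\dots,q\}^J$, depends on $P_{\cE^*}$ only through its cell in a finite grid, and satisfies $\E\{-\log\pi_\xi(W|T)\}\le H_{\cE^*}+\xi$. It is obtained by conditioning on a fine enough grid and mixing in a little of the uniform law. Since $P_{\cE^*}$ is uniform, $\pi_\xi(\cdot|\hat T_n)=\pi_\xi(\cdot|T_n)$ with probability $1-o(1)$. Hence
\begin{equation}\label{Eqn:cross}
H(W_n|n,\bm Y,\cC)+\E\,\mathrm{KL}\big(\pi_n\,\|\,\pi_\xi(\cdot|\hat T_n)\big)
=\E\{-\log\pi_\xi(W_n|\hat T_n)\}\le H_{\cE^*}+\xi+o(1).
\end{equation}
In particular, $H(W_n|n,\bm Y,\cC)\le H_{\cE^*}+o(1)$.

\emph{Step 3: Upper bound in \eqref{Eqn:equiv}.} Reveal each row of $\bm W$ to the receiver independently with probability $p$. This is again a network of the form \eqref{Eqn:network}. Its cut function is
\[
g_p(\cE)=(1-p)g(\cE)-pI(P_\cE;W,Y)=g(\cE)-pH(W|Y)+pH_\cE .
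\]
Let $\cE_p^*$ be the smallest minimizer of $g_p$, and put
\[
k(p)=g_p(\R^J)-g_p(\cE_p^*)=\max_\cE\big\{g(\R^J)-g(\cE)-pH_\cE\big\}.
\]
The maximum may be restricted to $\mathbb F$. So $k$ is piecewise linear, with $k'(p)=-H_{\cE^*_p}$ wherever it is differentiable. Also $k(1)=0$.

Let $\mathcal H(p)$ be the left side of \eqref{Eqn:equiv} for this network. Let $\ell(p)$ be the conditional entropy of $W_n$ given all that the receiver knows, when row $n$ is not revealed. Revealing one more row lowers the entropy of $\bm W$ by the conditional entropy of that row. Hence $\mathcal H'(p)=-\ell(p)$, and clearly $\mathcal H(1)=0$. Step 2 for this network gives $(1-p)\ell(p)\le(1-p)H_{\cE^*_p}+o(1)$. Since $\ell$ is bounded, Fatou's lemma gives
\[
\mathcal H(p)=\int_p^1\ell(x)\,\mathrm dx\le k(p)+o(1).
\]
With Step 1, $\mathcal H(p)=k(p)+o(1)$ for each $p$. The case $p=0$ is \eqref{Eqn:equiv}.

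\emph{Step 4: A unique minimizer.} In this case $k(p)=k(0)-pH_{\cE^*}$ for some fixed small $p>0$. The function $\ell$ is non-increasing, so
\[
H(W_n|n,\bm Y,\cC)=\ell(0)\ge\frac{\mathcal H(0)-\mathcal H(p)}{p}=H_{\cE^*}+o(1).
\]
The relative entropy term in \eqref{Eqn:cross} is therefore at most $\xi+o(1)$. By construction, $\E\,\mathrm{KL}(\pi(\cdot|T)\|\pi_\xi(\cdot|T))\le\xi$. Pinsker's inequality and $\xi\to0$ prove (i).

Since $W$ is bounded, (i) gives the value of the MMSE in (ii). By Lemma~\ref{Lem:SE}, the error of A-OAMP tends to $\E|W-\E\{W|O\}|^2$ as $N\to\infty$. This is at most the error of the mean of $\pi_\xi(\cdot|\hat T)$, because $\hat T$ is a function of $O$. Letting $L\to\infty$ and then $\xi\to0$ proves (ii).

For (iii), put $\cE=\cE^*+\R a$. Since $P_{\cE^*}$ is a function of $P_\cE$,
\[
g(\cE^*)<g(\cE)\le H(W_\cE|Y)-I(P_{\cE^*};W_\cE,Y)=g(\cE^*)+H(a^\T W|T).
\]
So $a^\T W$ is not a function of $T$. By (i), the least possible error probability has a positive limit.
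\end{IEEEproof}

\section{Applications: Three Kinds of Transforms}\label{Sec:app}
\subsection{Independent Transforms}
\begin{corollary}\label{Cor:indep}
With independent transforms, the smallest and largest minimizers of $g$ are coordinate subspaces. A-OAMP recovers the data of node $j$ if
\begin{equation}\label{Eqn:cuts}
H(D_\cS\,|\,X,D_{\cS^c},Y^0)<I(X_\cS;D_{\cS^c},Y^0\,|\,X_{\cS^c})
\end{equation}
for every set $\cS\subseteq\{1,\dots,J\}$ containing $j$.
\end{corollary}
\begin{IEEEproof}
Negating both masks and the phase of one node preserves the law of a row. So $g$ is invariant under coordinate sign changes, and so are its smallest and largest minimizers. A subspace with this invariance is a coordinate subspace. On the coordinate subspace indexed by $\cS^c$,
\[
g=H(D_{\cS^c},X_{\cS^c}|Y^0)-H(X_{\cS^c}).
\]
Condition \eqref{Eqn:cuts} says that this exceeds $g(\R^J)$. Hence $\cE^*$ contains coordinate $j$, and Theorem~\ref{Theo:ach} applies.
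\end{IEEEproof}

Suppose $D_j$ labels an independent source symbol of entropy $R_j$ together with a quantized received signal $\hat Y_j$. Then \eqref{Eqn:cuts} becomes
\[
\sum_{j\in\cS}R_j<I(X_\cS;\hat Y_{\cS^c},Y^0|X_{\cS^c})-H(\hat Y_\cS|X,\hat Y_{\cS^c},Y^0).
\]
This is the noisy network coding bound \cite[Theorem~1]{NNC} for deterministic symbol-wise quantizers. It equals the cut-set bound for noiseless networks and for linear finite-field networks \cite{ADT,NNC}. In those cases no other encoders can do better.

\begin{example}
Consider the two-hop relay of \cite{Cheng}, with a fixed number of antennas and with rows indexing time. Per use, the source emits two uniform bits that differ with probability $\alpha$. The relay clips and quantizes its received signal to $\hat Y_2$. A-OAMP recovers both streams whenever
\[
\log2+H_{\rm b}(\alpha)<\min\big\{I(X_1;\hat Y_2),\;I(X_2;Y^0)-H(\hat Y_2|X_1)\big\},
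\]
where $H_{\rm b}$ is the binary entropy function.
\end{example}

\subsection{Identical Transforms}
\begin{corollary}\label{Cor:line}
Let $a\in\Z^J$ have coprime entries. For any mask law, A-OAMP recovers $a^\T W$ if $H(a^\T W|Y)<I(a^\T P;a^\T W,Y)$.
\end{corollary}
\begin{IEEEproof}
The hypothesis is $g(\R a)<0$. Lemma~\ref{Lem:g}(i) gives $g(\R a\cap\cE^*)\le g(\R a)<0$, so the intersection is not $\{0\}$.
\end{IEEEproof}

\begin{example}
Let $Y^0=\sum_jX_j+\cN(0,1)$, with the pulse-amplitude map $\eta_j(p)=\sqrt{12\,\mathsf{snr}}\,\big((\lfloor qp\rfloor+\frac12)/q-\frac12\big)$. Let the $D_j$ be independent and uniform on $e^R$ consecutive integers. The difference $Y^0/\sqrt{12\,\mathsf{snr}}+J/2-\sum_jP_j$ has variance $(1/\mathsf{snr}+J/q^2)/12$. The Gaussian bound on its entropy gives a lower bound on $I(\sum_jP_j;Y^0)$. Also $H(\sum_jD_j)\le R+\log J$. With identical transforms and large $q$, A-OAMP therefore recovers $\sum_jD_j$ if
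\[
R<\tfrac12\log\mathsf{snr}-\tfrac12\log(\pi e/6)-\log J .
\]
At high SNR this is within a constant of the compute-and-forward rate \cite{NG}.

With independent transforms, the largest minimizer is a coordinate subspace that is invariant under permutations. It is therefore $\{0\}$ once $R>\frac1{2J}\log(1+J\,\mathsf{snr})$. By Theorem~\ref{Theo:opt}(i), no receiver then recovers the sum. Sharing the transform thus gains a factor approaching $J$ at high SNR.
\end{example}

\subsection{Partially Correlated Transforms}
Take $J=2$ and $\eta_j(p)=\lfloor qp\rfloor$. Let $D_1,D_2$ be independent and uniform on $\{1,\dots,\lfloor q^\rho\rfloor\}$. Receiver~1 observes $X_1+X_2\bmod q$ and wants both $D_1$ and $D_2$. Receiver~2 observes the same symbol, erased with probability $1/2$, and wants $D_1+D_2$.

Let all masks equal $1$, except that $\sigma_2'=-1$ with probability $\beta\le1/2$. The correlation $\frac1N\tr(\bm V_1^\T\bm V_2)$ then tends to $1-2\beta$.

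\begin{corollary}
Let $1/4<\rho<1/3$ and let $q$ be large. With $\beta=1/3$, A-OAMP succeeds at both receivers. With identical transforms, and also with independent transforms, one of the receivers fails whatever algorithm it uses.
\end{corollary}
\begin{IEEEproof}
Fix $\sigma_2'$. The output at Receiver~1 differs from $\lfloor q(P_1+\sigma_2'P_2)\rfloor$ by a one-bit carry, modulo $q$. Let $a$ have coprime entries. If $a=\pm(1,\sigma'_2)$, then $I(a^\T P;Y^0)$ lies between $\log q-\log2$ and $\log q$. Otherwise $a^\T P$ is independent of $P_1+\sigma_2'P_2$, and $I(a^\T P;Y^0)\le\log2$. Moreover $H(a^\T W)\ge H(D_1)$, with equality up to $\log2$ for $a=(1,\pm1)$.

Up to a uniform error $O(1/\log q)$, the values of $g/\log q$ are therefore as follows. Here $c=1$ for Receiver~1 and $c=1/2$ for Receiver~2.
\[
\begin{array}{c|c|c|c|c}
\{0\}&\R(1,1)&\R(1,-1)&\text{other lines}&\R^2\\ \hline
0&\rho-c(1-\beta)&\rho-c\beta&\ge\rho&2\rho-c
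\end{array}
\]
If $\rho<\beta$, then $\cE^*=\R^2$ at Receiver~1. If $\rho<(1-\beta)/2$, Corollary~\ref{Cor:line} applies to $(1,1)$ at Receiver~2. Both conditions hold for $\beta=1/3$.

Identical transforms correspond to $\beta=0$. Then $\R(1,1)$ is the unique minimizer at Receiver~1, which fails by Theorem~\ref{Theo:opt}(iii).

With independent transforms, the coordinate subspaces at Receiver~2 have values $0$, $\rho$, $\rho$ and $2\rho-\frac12>0$. By Corollary~\ref{Cor:indep}, $\{0\}$ is the unique minimizer. By Theorem~\ref{Theo:opt}(i), the posterior of the data in a row tends to the prior, so Receiver~2 fails.
\end{IEEEproof}

\section{Conclusion}
For multi-scale networks, one submodular function determines what A-OAMP recovers and, apart from ties, what any receiver can recover. The correlation between the transforms enters only through this function. Independent transforms act like independent random codes, identical transforms act like a shared lattice code, and intermediate correlation is a useful design parameter.

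Finite-length guarantees remain open. So does the design of local estimators whose cost is polynomial in the numbers of nodes and antennas.

\appendices
\section{Proof of Lemma~\ref{Lem:SE}}
\subsection{A Known State Evolution Theorem}
We use the following special case of \cite[Theorem~2]{DSL}. Let $\bm H_0=\diag(\bm\epsilon_0)\bm H\diag(\bm\epsilon_0)$, where $\bm H$ is as in Sec.~\ref{Sec:problem} and $\bm\epsilon_0$ has IID uniform signs. Let $\bm B$ be independent of $\bm\epsilon_0$, with rows that are IID copies of a bounded random vector $B$. Consider finitely many steps of
\[
\bm x^i=\bm H_0\,f_i(\bm x^1,\dots,\bm x^{i-1};\bm B).
\]
The $f_i$ act row-wise. They are continuous, polynomially bounded, and Lipschitz in the $x$ variables uniformly in the last argument.

Let $(x^i)$ be centered jointly Gaussian variables, independent of $B$, defined recursively by $\E\{x^ix^j\}=\E\{f_if_j\}$. Assume $\E\{x^jf_i\}=0$ for all $j<i$. Then the row average of any bounded continuous test function, uniformly Lipschitz in the $x$ variables, converges in probability to its expectation under $((x^i),B)$.

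\subsection{Regularity of the Local Estimator}
Cut each circle at the break points of $\eta_j$ and at their reflections. This partitions $\Tor^J$ into finitely many boxes $K$. Given $(W,Y)$ and its box, $P$ is uniform on that box. Let $b(Y)$ be the vector of probabilities $b_{w,K}=\Pr(W=w,P\in K|Y)$. Given $O$, the pair $(w,K)$ has probability proportional to
\[
b_{w,K}\,\exp\big(e^{-\theta}w^\T r-\tfrac12e^{-2\theta}w^\T Qw\big)\,\varphi_K(\tilde P),\qquad
\varphi_K(p)=\frac{\Pr_\theta(p+\omega d\in K)}{\mathrm{vol}(K)} .
\]
The estimates $\hat W$ and $\psi$ are the averages of $w$ and $\omega\nabla\log\varphi_K(\tilde P)$ under these weights.

Since $\Sigma\succ0$, each $\varphi_K$ is positive and smooth on the compact set $[0,L]\times\Tor^J$. The log-weights thus have bounded derivatives in $(r,\tilde P)$. Hence $\hat W$ and $\psi$ are bounded, continuous, and Lipschitz in $(r,\tilde P)$ uniformly in $(\theta,b)$.

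\subsection{Reduction}
Draw $\bm\epsilon_0$ independently of everything else, and form the entry-wise products $\bm\alpha=\bm\epsilon\bm\epsilon_0$ and $\bm\alpha'=\bm\epsilon'\bm\epsilon_0$. These are IID uniform signs independent of $\bm\epsilon_0$, and $\bm V=\diag(\bm\alpha')\bm H_0\diag(\bm\alpha)$. Take
\[
B_n=(\theta_n,W_n,P_n,b(Y_n),\tau_n,\alpha_n,\alpha_n').
\]
By Lemma~\ref{Lem:iid}, these rows are IID, bounded and independent of $\bm\epsilon_0$.

Put $\bar d_n^t=\alpha_n'd_n^t$ and $\bar z_n^t=\alpha_nz_n^t$. Let $\phi_n^t,\gamma_n^t$ be \eqref{Eqn:errors} evaluated on row $n$. Then \eqref{Eqn:alg} gives
\[
S_n-S_n^{\mathrm{out},t}=\phi_n^t-e^{-L}\tau_n,\qquad \Xi_n^{\mathrm{out},t}=Q_{t+1}\Xi_n+\gamma_n^t .
\]
Consequently $\bar{\bm z}^0=\bm0$, $\bar{\bm d}^0=\bm H_0\diag(\bm\alpha)(\bm S-e^{-L}\bm\tau)$, and
\[
\bar{\bm d}^{t+1}=\bm H_0\diag(\bm\alpha)(\bm\phi^t-e^{-L}\bm\tau),\qquad
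\bar{\bm z}^{t+1}=\bm H_0\diag(\bm\alpha')\bm\gamma^t .
\]
Read column by column, this is an iteration of the required form. The update functions have the required regularity by the previous subsection. We extend them to all values of $B$ by projecting $b$ onto the simplex and clipping the other coordinates.

It remains to check the covariances and the orthogonality condition in the Gaussian limit. We claim inductively that the families $(\bar d^t)$ and $(\bar z^t)$ are independent, with $\bar d^t\sim\cN(0,\Sigma_t)$ and $\bar z^t\sim\cN(0,Q_t)$. This holds at $t=0$.

Given the claim for the columns constructed so far, symmetry shows that $(d,z)=(\alpha'\bar d,\alpha\bar z)$ has the same law as $(\bar d,\bar z)$ and is independent of $B$. So $(d,z,\phi^t,\gamma^t,\tau)$ is independent of $(\alpha,\alpha')$. The following correlations all contain the factor $\E\{\alpha\alpha'\}=0$:
\begin{itemize}
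\item those between the two kinds of update;
\item that of $\alpha(\phi^t-e^{-L}\tau)$ with any $\bar d$ variable;
\item that of $\alpha'\gamma^t$ with any $\bar z$ variable.
\end{itemize}
The error $\phi^t$ depends on the $z$ family only through $z^t$. By \eqref{Eqn:orth} and Gaussian regression, it is orthogonal to that whole family, and so is $\tau$. Likewise $\gamma^t$ is orthogonal to the $d$ family. This verifies the orthogonality condition and the independence of the two families. By \eqref{Eqn:bars}, the new covariances are $\bar\Sigma_t+e^{-2L}I=\Sigma_{t+1}$ and $\bar Q_t=Q_{t+1}$. This completes the induction, and the cited theorem gives Lemma~\ref{Lem:SE}.

\begin{thebibliography}{99}
\bibitem{Ma} J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{Rangan} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
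\bibitem{Takeuchi} K.~Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{DSL} R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024. Theorem numbering follows arXiv:2208.02753.
\bibitem{Li} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{LiuCap} L.~Liu, S.~Liang, and L.~Ping, ``On capacity optimality of OAMP: Beyond IID sensing matrices and Gaussian signaling,'' \emph{IEEE Trans. Commun.}, vol.~72, 2024.
\bibitem{Cakmak} B.~\c{C}akmak, H.~Yan, A.~Fengler, G.~Caire, and L.~Liu, ``An orthogonal approximate message passing framework for multiuser communications,'' arXiv:2606.26777, 2026.
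\bibitem{Cheng} Y.~Cheng, L.~Liu, S.~Liang, J.~H. Manton, and L.~Ping, ``Orthogonal AMP for problems with multiple measurement vectors and/or multiple transforms,'' arXiv:2304.08038, 2023.
\bibitem{Liang} S.~Liang, J.~Ma, and L.~Ping, ``Clipping can improve the performance of spatially coupled sparse superposition codes,'' \emph{IEEE Commun. Lett.}, vol.~21, 2017.
\bibitem{Zhidkov} S.~V. Zhidkov, ``Orthogonal transform multiplexing with memoryless nonlinearity: A possible alternative to traditional coded-modulation schemes,'' arXiv:1703.03141, 2017.
\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{NNC} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
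\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{LimCF} S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``Compute--forward for DMCs: Simultaneous decoding of multiple combinations,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{Heidari} M.~Heidari, F.~Shirani, and S.~S. Pradhan, ``Quasi structured codes for multi-terminal communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Dikaliotis} T.~K. Dikaliotis, H.~Yao, S.~Avestimehr, S.~Jaggi, and T.~Ho, ``Low-complexity near-optimal codes for Gaussian relay networks,'' arXiv:1102.5138, 2011.
\bibitem{Ghaddar} N.~Ghaddar, S.~Ganguly, L.~Wang, and Y.-H. Kim, ``A Lego-brick approach to coding for network communication,'' arXiv:2211.07208, 2022.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
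\bibitem{Barbier} J.~Barbier, M.~Dia, and N.~Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' arXiv:1707.04203, 2017.
\bibitem{YedlaMAC} A.~Yedla, P.~S. Nguyen, H.~D. Pfister, and K.~R. Narayanan, ``Universal codes for the Gaussian MAC via spatial coupling,'' arXiv:1110.0252, 2011.
\bibitem{Joseph} A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Boufounos} P.~T. Boufounos, ``Universal rate-efficient scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Erez} U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{YedlaPot} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
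\bibitem{Measson} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Guo} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\end{thebibliography}
\end{document}
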